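# Coding Across Sub-networks for Distributed Optimization with Sparse Affine Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Methods for sparsely coupled optimization, such as dual coupled diffusion, keep the messages of different constraints separate. This work determines the worst-case cost of that rule. We study deterministic algorithms designed for a known network of $K$ agents, where each agent broadcasts $O(\log K)$ bits per round and is involved in a bounded number of scalar constraints. For every $\eta>0$, we construct networks with connected sub-networks on which every separated algorithm needs $K^{1/3-\eta}$ rounds to solve a perfectly conditioned quadratic problem to constant accuracy. Coding across the constraints solves the problem exactly in four rounds. Conversely, on any network with connected sub-networks, if some algorithm solves this problem to accuracy $1/(2K)$ in $T$ rounds, then a separated one solves it in $O((T+(KT)^{1/3})\log^4K)$ rounds. The exponent $1/3$ is therefore exact. It becomes $1/2$ when sub-networks may be disconnected, and the loss is polylogarithmic when degrees are bounded. Both constructions give linearly convergent methods for smooth strongly convex costs.**

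## I. Introduction

This work is concerned with the communication that $K$ networked agents need in order to solve

$$
\underset{w_1,\dots,w_K}{\text{minimize}}\ \ \mathcal J(w)\triangleq\sum_{k=1}^K J_k(w_k)\qquad\text{subject to}\ \ \sum_{k\in\mathcal C_e}B_{e,k}w_k=b_e,\quad e=1,\dots,E, \tag{1}
$$

where constraint $e$ involves only the agents in $\mathcal C_e$. The dual coupled diffusion algorithm of Alghunaim, Yuan, and Sayed [1] gives each constraint its own dual variable, which is averaged over its own sub-network. When $\mathcal C_e$ is disconnected, further agents are recruited to carry that variable [2]–[4]. These designs obey a common rule: each transmitted number concerns one constraint. We ask how much can be gained by abandoning this rule when bandwidth is limited.

**Notation.** We write $w=\mathrm{col}\{w_k\}$ for the stacked variable, $N_e=|\mathcal C_e|\ge1$, and $\mathcal E_k=\{e:k\in\mathcal C_e\}$. The constraints in (1) are written as $Bw=b$, and $D=\mathrm{diag}\{N_e\}$.

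### A. Problem Formulation

The agents form a connected undirected graph with $K\ge2$ vertices and maximum degree $\Delta$. We call the graph together with the sets $\{\mathcal C_e\}$ a *topology*. Each constraint is scalar, and $|\mathcal E_k|\le d$ for all $k$. Constants in $O(\cdot)$ may depend on $d$.

In each *round*, every agent broadcasts one *word* of $\beta=\lceil2\log_2K\rceil$ bits, which all its neighbors receive. Local computation is free. Algorithms are deterministic and may be designed for the topology. The data of agent $k$ are $J_k$ and $\{B_{e,k},b_e\}_{e\in\mathcal E_k}$.

**Assumption 1.** *(**Costs and constraints**): Each $J_k$ is $\nu$-strongly convex with $\delta$-Lipschitz gradient. Problem (1) is feasible, and its minimizer satisfies $\|w^\star\|\le\varrho$ and $\|\nabla\mathcal J(w^\star)\|\le\delta\varrho$. The nonzero singular values of $\bar B=D^{-1/2}B$ lie in $[\underline\sigma,\sigma]$. These positive constants are known, and we set $\kappa=\delta\sigma^2/(\nu\underline\sigma^2)$.* ■

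**Assumption 2.** *(**Connected sub-networks**): Each $\mathcal C_e$ induces a connected subgraph.* ■

Assumption 2 is required in [1]. We impose it only where stated.

**Definition 1.** *(**Separated algorithm**): An algorithm is separated if every word is either left idle or assigned to one constraint, by a schedule fixed before the costs are given, and the following hold.*

1. *A word for $e$ sent by an agent outside $\mathcal C_e$ depends only on $b_e$ and on the words for $e$ that this agent has received.*
2. *The other words of agent $k$, and its estimates, depend only on its data and on the words it has received for constraints in $\mathcal E_k$.* ■

No linearity or time invariance is required. With one dual scalar per word, the definition covers dual coupled diffusion under any weights and any enlargement of the sub-networks. It also covers the variant in [1] that ignores sparsity, and aggregation along Steiner trees.

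**Example 1. (Balancing problem)** Let $w_k=\mathrm{col}\{w_{k,e}\}_{e\in\mathcal E_k}$ and $J_k(w_k)=\frac12\|w_k-a_k\|^2$, with private entries $a_{k,e}\in\{0,1\}$. The constraints are $\sum_{k\in\mathcal C_e}w_{k,e}=0$. Then $\kappa=1$ and

$$
w^\star_{k,e}=a_{k,e}-\frac1{N_e}\sum_{l\in\mathcal C_e}a_{l,e}. \tag{2}
$$

An algorithm solves this problem *to accuracy $\epsilon$* if, for all data, every agent outputs each of its entries with error less than $\epsilon$. ■

### B. Related Work and Main Contributions

Linear convergence of dual coupled diffusion was established in [2], and the choice of sub-networks is studied in [3], [4]. Optimal first-order complexities for coupled constraints appear in [5], [6]. Those bounds do not restrict message length, so they do not measure the competition between constraints for bandwidth. Separated aggregation under such competition is the subject of low-congestion shortcuts [7].

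The closest results concern network coding in undirected networks. With capacities on links, Braverman and He [8] used locally decodable codes to obtain a super-constant throughput gain for multiple multicasts, and proved that this gain is $O(\log K)$. For multiple unicasts, a logarithmic throughput gain is attained [9], and the gain in completion time is at most polylogarithmic [10]. When every message goes to every agent, the gain is $O(\log K)$ in completion time with link capacities [11]. It is $\Theta(\log K)$ in worst-case throughput in the local broadcast model used here [12]. None of these gains is polynomial in the network size.

We borrow several ideas. The layout of source, codeword, and local decoders comes from [8], and the disjoint decoding sets of Reed–Muller codes are used as in [13]. Lemma 4 is a broadcast version of the moving cut of [10], whose duality argument we also follow. Ball growing [14] and random delays [15] are classical. Lemma 1 combines the contraction argument of [16] with shrinking quantizers [17] and modular transmission [18].

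This work makes two contributions.

(a) We construct topologies on which coding beats every separated algorithm by a factor of order $K^{1/3-\eta}$, although the sub-networks are connected and disjoint (Theorem 1).

(b) We prove a matching lower bound for arbitrary algorithms on every topology (Theorem 2). Together, the theorems determine the worst-case tradeoff between coded and separated round counts up to a factor $K^\eta$, with or without Assumption 2.

## II. Algorithm Development

### A. Dual Ascent Through Sums

A *summation* is the following task. For every $e$, each $k\in\mathcal C_e$ holds an integer in $\{0,\dots,K-1\}$, and all members of $\mathcal C_e$ must learn the sum of these integers. Any partial sum fits in a word. By (2), one summation solves Example 1 exactly.

If the combination step of [1] returned exact averages over $\mathcal C_e$, its correction term would cancel. We use the resulting recursion, with rounded residuals. Start from $w_0=0$ and $y_0=0$, and repeat for $i\ge1$:

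$$
\begin{aligned}
w_{k,i}&=w_{k,i-1}-\mu_w\nabla J_k(w_{k,i-1})-\mu_w\sum_{e\in\mathcal E_k}B_{e,k}^{\mathsf T}y^e_{i-1},\\
\xi_{e,k,i}&=\text{nearest integer to }(B_{e,k}w_{k,i}-b_e/N_e)/q_i,\\
y^e_i&=y^e_{i-1}+\frac{\mu_yq_i}{N_e}\sum_{k\in\mathcal C_e}\xi_{e,k,i}.
\end{aligned} \tag{3}
$$

The parameters are

$$
\mu_w=\frac1{2\delta},\quad\mu_y=\frac{\nu}{2\sigma^2},\quad\varrho_i=\sqrt{2\kappa}\,\varrho\Big(1-\frac1{16\kappa}\Big)^i,\quad q_i=\frac{\sigma\varrho_{i-1}}{4\kappa\sqrt{dK}}.
$$

Let $j_0=\lceil\log_K(18\kappa K\sqrt d)\rceil$. Each agent reduces $\xi_{e,k,i}$ modulo $K^{j_0}$ and writes the result in base $K$. One summation per digit gives the sum in (3) modulo $K^{j_0}$. The agents take its representative of least absolute value.

### B. Coded Summation

We now build topologies on which summation is fast. Fix an integer $m\ge2$ and a real $\gamma\ge0$, and let $n$ be large. Put $T=\lceil n^\gamma\rceil$ and

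$$
\mathcal Z=\{0,\dots,n-1\}^m,\qquad\mathcal V=\{1\}\times\{0,\dots,n-1\}^{m-1}.
$$

Let $\mathcal P$ be a set of $r=\lceil4\gamma+6m\rceil$ primes in $(mn,2mn]$. It exists for large $n$ by the prime number theorem. For $p\in\mathcal P$, $z\in\mathcal Z$, and $v\in\mathcal V$, define over $\mathbb F_p$

$$
\ell_{p,z}(X)=\prod_{j=1}^m\ \prod_{0\le c<n,\ c\ne z_j}\frac{X_j-c}{z_j-c},\qquad\mathcal R_p(z,v)=\{z+tv:t\in\mathbb F_p\setminus\{0\}\}.
$$

The constraints are indexed by $e=(z,c)$, with $z\in\mathcal Z$ and $c\in\{1,\dots,T\}$. There are three kinds of agents.

- *Relays.* There is one relay $(p,u)$ for each $p\in\mathcal P$ and $u\in\mathbb F_p^m$. Their number is $K_0=\Theta(n^m)$.
- *Heads.* Each constraint has one head, which is linked to all relays.
- *Members.* For $e=(z,c)$, the set $\mathcal C_e$ consists of one *segment* of $L$ agents for each $v\in\mathcal V$. Every agent in that segment is linked to all relays $(p,u)$ with $u\in\mathcal R_p(z,v)$.

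Heads and relays are involved in no constraint. Let $R$ be the largest integer with $K_0R<Tn^{2m-1}$, so that $R=\Theta(Tn^{m-1})$. We use two versions of the topology.

- In the *connected version*, $L=2R+1$. The agents of each $\mathcal C_e$ are linked into a path, along which every segment is consecutive.
- In the *disconnected version*, $L=1$ and there are no further links.

In both versions $d=1$, the diameter is at most four, and

$$
K=K_0+Tn^m+Tn^{2m-1}L. \tag{4}
$$

**Algorithm (Coded Summation)**

1. Every member broadcasts its integer.
2. For $c=1,\dots,T$, relay $(p,u)$ broadcasts $g_c(p,u)$. This is minus the sum, modulo $p$, of the integers of its neighboring members whose constraint has second index $c$.
3. Head $(z,c)$ computes $\sum_u\ell_{p,z}(u)g_c(p,u)$ for each $p\in\mathcal P$. It combines these residues by the Chinese remainder theorem and broadcasts the result $S_{z,c}$.
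4. For $c=1,\dots,T$, relay $(p,u)$ broadcasts $f_c(p,u)=\sum_{z\in\mathcal Z}S_{z,c}\,\ell_{p,z}(u)\bmod p$.
5. A member in segment $v$ of constraint $(z,c)$ computes $-\sum_{u\in\mathcal R_p(z,v)}f_c(p,u)$ for each $p$, and combines these residues.

## III. Main Results

We first show that summation suffices for problem (1).

**Lemma 1.** *(**Convergence**): Under Assumption 1, the $j_0$ summations of each iteration recover the sums in (3) exactly, and*

$$
\|w_i-w^\star\|\le2\sqrt\kappa\,\varrho\Big(1-\frac1{16\kappa}\Big)^i .
$$

*If the summations are separated, so is the resulting algorithm.*

*Proof:* Let $P$ be the orthogonal projector onto the range of $\bar B$. Let $\lambda^\star$ be the vector in that range with $\nabla\mathcal J(w^\star)+\bar B^{\mathsf T}\lambda^\star=0$. Set $\tilde w_i=w_i-w^\star$ and $\tilde\lambda_i=PD^{1/2}y_i-\lambda^\star$. With $\alpha=\mu_w\nu\le1/2$, define

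$$
\|(w,\lambda)\|_*^2=(1-\alpha/2)\|w\|^2+(\mu_w/\mu_y)\|\lambda\|^2 .
$$

We prove by induction that $\|(\tilde w_i,\tilde\lambda_i)\|_*\le\varrho_i$. For $i=0$, the squared norm is at most $(1+\kappa)\varrho^2\le\varrho_0^2$.

For $i\ge1$, put

$$
g=\tilde w_{i-1}-\mu_w\big(\nabla\mathcal J(w_{i-1})-\nabla\mathcal J(w^\star)\big),\qquad\lambda'=\tilde\lambda_{i-1}+\mu_y\bar B\tilde w_i .
$$

Then $\|g\|\le(1-\alpha)\|\tilde w_{i-1}\|$ and $g=\tilde w_i+\mu_w\bar B^{\mathsf T}\tilde\lambda_{i-1}$. Expanding the squares gives

$$
\|\tilde w_i\|^2-\mu_w\mu_y\|\bar B\tilde w_i\|^2+\frac{\mu_w}{\mu_y}\|\lambda'\|^2=\|g\|^2+\frac{\mu_w}{\mu_y}\|\tilde\lambda_{i-1}\|^2-\mu_w^2\|\bar B^{\mathsf T}\tilde\lambda_{i-1}\|^2 .
$$

We have $\mu_w\mu_y\sigma^2=\alpha/2$ and $\mu_w\mu_y\underline\sigma^2=1/(4\kappa)\le\alpha$. Hence

$$
\|(\tilde w_i,\lambda')\|_*\le\sqrt{1-1/(4\kappa)}\,\varrho_{i-1}\le\big(1-1/(8\kappa)\big)\varrho_{i-1}.
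$$

In particular $\|\tilde w_i\|\le2\varrho_{i-1}$, and therefore

$$
\Big|\sum_{k\in\mathcal C_e}\xi_{e,k,i}\Big|\le\frac{\sqrt K\sigma\|\tilde w_i\|}{q_i}+\frac K2<9\kappa K\sqrt d\le\frac{K^{j_0}}2 .
$$

Thus the sums are recovered exactly.

Rounding changes the residual of constraint $e$ by at most $N_eq_i/2$. Since $\sum_eN_e\le dK$, we get $\|\tilde\lambda_i-\lambda'\|\le\mu_yq_i\sqrt{dK}/2$. In the norm $\|\cdot\|_*$ this is at most $\varrho_{i-1}/(16\kappa)$, which completes the induction. The stated error bound follows from $1-\alpha/2\ge3/4$. The last claim holds because agent $k$ uses only the sums indexed by $\mathcal E_k$. ■

The next two lemmas concern the topologies of Section II-B.

**Lemma 2.** *(**Coded summation**): For large $n$, the coded algorithm performs a summation in $2T+2$ rounds.*

*Proof:* The polynomial $t\mapsto\ell_{p,z'}(z+tv)$ has degree at most $m(n-1)\le p-2$. Every such polynomial sums to zero over $\mathbb F_p$. Therefore, for $z,z'\in\mathcal Z$,

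$$
-\sum_{u\in\mathcal R_p(z,v)}\ell_{p,z'}(u)=\ell_{p,z'}(z)=\begin{cases}1,&z=z',\\0,&z\ne z'.\end{cases} \tag{5}
$$

In step 3, the integer of a member of $\mathcal C_{(z,c)}$ enters the computation of head $(z',c)$ with coefficient (5). So each head obtains the sum for its own constraint modulo every $p\in\mathcal P$. By (4), $K=O(n^{2\gamma+3m-2})$, and hence $\prod_{p\in\mathcal P}p\ge n^r\ge K^2$ for large $n$. The residues thus determine the sum.

Applying (5) again shows that step 5 returns $S_{z,c}$. Every transmitted value fits in a word, and steps 1–4 take $1+T+1+T$ rounds. ■

**Lemma 3.** *(**Separated algorithms are slow**): In either version, no separated algorithm solves Example 1 to accuracy $1/4$ in $R$ rounds. This remains true if words are arbitrary real numbers.*

*Proof:* For fixed $p$ and $z$, the sets $\mathcal R_p(z,v)$ are pairwise disjoint. Indeed, if $tv=t'v'$ with $t\neq0$, the first coordinate gives $t=t'$, and then $v=v'$. So a relay is adjacent to at most one segment of each constraint.

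In $R$ rounds the relays send at most $K_0R$ words. This is fewer than the number $Tn^{2m-1}$ of segments. Hence some segment of some constraint $e$ receives no word for $e$ from any relay. Because the schedule is fixed, this segment does not depend on the data.

The agents of this segment are involved only in constraint $e$, and they can receive words for $e$ only from their path neighbors. By induction on the rounds, the output of the middle agent depends only on the data within $R$ steps along the path. All those data lie in the segment. In the disconnected version, the output depends only on the agent's own data.

Compare the all-zero data with the data that equal one on the rest of $\mathcal C_e$ and zero elsewhere. The middle agent gives the same output in both cases. By (2), its correct outputs are $0$ and $-(1-n^{1-m})\le-1/2$, so one of the errors is at least $1/4$. ■

**Theorem 1.** *(**Gain from coding**): Fix $\eta>0$.*

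*(a) For each $\theta\in[0,1/2)$, there are topologies with $K$ arbitrarily large, $d=1$, and diameter at most four that satisfy Assumption 2 and have the following property. For some integer $T=\Theta(K^\theta)$, with $T=1$ if $\theta=0$, a summation can be performed in $2T+2$ rounds. Yet every separated algorithm needs more than $(KT)^{1/3}K^{-\eta}$ rounds to solve Example 1 to accuracy $1/4$.*

*(b) Without Assumption 2, the same holds for each $\theta\in[0,1)$ with the lower bound $(KT)^{1/2}K^{-\eta}$. For $\theta=0$, more than $\Delta^{1-\eta}$ rounds are needed as well.*

*On these topologies, under Assumption 1, recursion (3) converges at the rate in Lemma 1 using $(2T+2)j_0$ rounds per iteration.*

*Proof:* Take $m\ge2$ with $m>1/\eta$, and note that $n\le K^{1/m}$.

In the connected version, (4) gives $K=\Theta(T^2n^{3m-2})$. Hence $R=\Theta((KT)^{1/3}n^{-1/3})$. Choose $\gamma$ so that $\theta=\gamma/(2\gamma+3m-2)$.

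In the disconnected version, $K=\Theta(Tn^{2m-1})$ and $R=\Theta((KT)^{1/2}n^{-1/2})$. Choose $\gamma$ so that $\theta=\gamma/(\gamma+2m-1)$. If $T=1$, then $\Delta=\Theta(n^m)$ and $R=\Theta(\Delta^{1-1/m})$.

All claims now follow from Lemmas 1–3 for large $n$. ■

We turn to the converse. **In Lemmas 4–6, the topology is arbitrary, and some algorithm solves Example 1 to accuracy $1/(2K)$ in $T\ge1$ rounds.** By (2), each member of $\mathcal C_e$ can then recover the integer $\sum_{k\in\mathcal C_e}a_{k,e}$.

Given nonnegative integer *delays* $x_v$ on the agents, assign each link $uv$ the length $1+(x_u+x_v)/2$. Let $\mathrm{dist}$ be the resulting metric, and let $|x|=\sum_vx_v$. A *demand* is a triple $(e,s,t)$ with a source $s\in\mathcal C_e$ and a sink $t\in\mathcal C_e$.

**Lemma 4.** *(**Moving cut**): Let $\mathcal I$ be a set of demands with distinct constraints, and let $Q$ be its set of sinks. Suppose that $x=0$ on $Q$ and that every source is at distance greater than $T$ from $Q$. Let $U$ be the set of agents having a neighbor within distance $T$ of $Q$. Then $|\mathcal I|\le\beta\sum_{v\in U}x_v$.*

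*Proof:* Let $\rho(u)$ be the minimum of $\sum_{j<l}(1+x_{v_j})$ over paths $u=v_0,\dots,v_l\in Q$. Since $x=0$ on $Q$, we have $\rho(u)\ge\mathrm{dist}(u,Q)$. For neighbors $u$ and $v$, we also have $\rho(v)\le\rho(u)+1+x_v$.

Let $a_{s,e}$ be an arbitrary bit for each $(e,s,t)\in\mathcal I$, and set all other data to zero. For each $v\in U$, record the words it sends in the rounds $j$ satisfying

$$
T-\rho(v)+1<j\le T-\rho(v)+1+x_v. \tag{6}
$$

Call the data and received words of an agent its *view*. We claim that the record determines the view of $u$ after $j$ rounds whenever $0\le j\le T-\rho(u)$.

Such an agent $u$ is within distance $T$ of $Q$. So it is not a source, and its data are zero. This settles $j=0$.

For $j\ge1$, consider a neighbor $v$ of $u$, which belongs to $U$. If $j-1\le T-\rho(v)$, its word in round $j$ is determined by the induction hypothesis. Otherwise (6) holds, because $j\le T-\rho(u)\le T-\rho(v)+1+x_v$, and the word is in the record. This proves the claim.

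Since $\rho=0$ on $Q$, the record determines the final views of the sinks, and hence all $|\mathcal I|$ bits. The record has at most $\beta\sum_{v\in U}x_v$ bits. ■

Taking $x=0$ and a single demand shows that any two members of a constraint are within $T$ hops of each other. Set

$$
h=T\big(1+4\log_2(dK)\big).
$$

**Lemma 5.** *(**Distant members**): Let $X_e\subseteq\mathcal C_e$ be nonempty sets, each with pairwise distances greater than $h$. Let $M=\max_e|X_e|$ and $\Gamma=\min\{\Delta,M\}$. Then*

$$
\sum_e(|X_e|-1)\le(d+8\beta\Gamma)\,|x| .
$$

*Proof:* For each $e$ with $|X_e|\ge2$ and each $t\in X_e$, form one demand $(e,s,t)$ with $s\in X_e\setminus\{t\}$. It suffices to bound the number of these demands. Discard those with $x_t\ge1$, of which there are at most $d|x|$.

Group the others as follows. Pick the sink of a remaining demand, and let $n_j$ count the remaining demands whose sinks are within distance $2jT$ of it. Take the first $j\ge0$ with $n_{j+1}\le2n_j$. Then $2^j\le n_j\le dK$. Make the $n_j$ demands a group, remove all $n_{j+1}$ demands, and repeat.

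The groups contain at least half of the undiscarded demands. They have two further properties.

- The sinks of one group are within distance $h-T$ of each other. So a group contains no constraint twice, and its sources are farther than $T$ from all its sinks.
- Sinks of different groups are more than $2T$ apart. So each agent is within distance $T$ of the sinks of at most one group.

Apply Lemma 4 to each group. An agent belongs to the corresponding set $U$ for at most $\Delta$ groups. Hence there are at most $\beta\Delta|x|$ grouped demands.

For a second bound, split the grouped demands into $M$ families, each with distinct constraints, and fix one family. Mark each group independently with probability $1/2$. Keep a demand if its group is marked and its source is farther than $T$ from the sinks of all marked groups. At most one group has a sink within distance $T$ of this source, and it is not the demand's own group. So each demand is kept with probability at least $1/4$.

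The kept demands satisfy the hypotheses of Lemma 4. The family therefore has at most $4\beta|x|$ demands. In total there are at most $d|x|+2\beta|x|\min\{\Delta,4M\}$ demands. ■

**Lemma 6.** *(**Lightly loaded subgraphs**): Let $Y_e\subseteq\mathcal C_e$ be nonempty, and let $\Gamma=\min\{\Delta,\max_e|Y_e|\}$. There are random connected subgraphs $G_e\supseteq Y_e$, each of radius $O(T\log^2K)$ in hops, such that every agent lies in $O(\Gamma T\log^3K)$ of them in expectation.*

*Proof:* By the minimax theorem, it suffices to treat an arbitrary probability vector $\omega$ on the agents. We must find subgraphs of the stated radius with $\sum_e\sum_{v\in G_e}\omega_v=O(\Gamma T\log^3K)$.

Let $I=\lceil\log_2(2dK)\rceil$. For $0\le j\le I$, put $\tau_j=2^j/(dK)$ and $x^j_v=\lfloor\omega_v/\tau_j\rfloor$. Then $|x^j|\le1/\tau_j$ and $x^I=0$.

Start with $X_e^{-1}=Y_e$. Let $X_e^j$ be a maximal subset of $X_e^{j-1}$ with pairwise distances greater than $h$ under the delays $x^j$. Join each point of $X_e^{j-1}\setminus X_e^j$ to $X_e^j$ by a path of length at most $h$ under these delays.

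Such a path has $l$ links, with $1\le l\le h$, and its length is at least $l+\frac12\sum_vx_v^j$, the sum being over its vertices. Its $\omega$-weight is thus at most $\tau_j(l+1+\sum_vx^j_v)\le2h\tau_j$.

Members of a constraint are within $T$ hops, so $X_e^I$ is a single point. Let $G_e$ consist of this point and all the paths for $e$. It is connected and has radius at most $(I+1)h$.

There are at most $dK=1/\tau_0$ paths at level $0$. At level $j\ge1$, Lemma 5 bounds the number of paths by

$$
\sum_e(|X_e^{j-1}|-1)\le(d+8\beta\Gamma)/\tau_{j-1}.
$$

The points $X_e^I$ have total weight at most $d$. The total weight is therefore at most $d+2h+4hI(d+8\beta\Gamma)=O(\Gamma T\log^3K)$. ■

**Lemma 7.** *(**Scheduling**): Suppose each $\mathcal C_e$ is contained in a random rooted tree of depth at most $H$, and every agent lies in at most $c$ trees in expectation. Then a separated summation can be performed in $O((c+H)\log K)$ rounds.*

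*Proof:* Draw the trees independently from their marginal laws. Give tree $e$ an independent uniform offset $\phi_e\in\{1,\dots,\lceil2c\rceil\}$. An agent at depth $l\ge1$ broadcasts the sum over its subtree in phase $\phi_e+H-l$. An agent at depth $l\ge0$ broadcasts the total in phase $\phi_e+H+l$. This is a separated summation with $O(c+H)$ phases.

The number of words that a given agent sends in a given phase is a sum of independent indicators with mean $\mu\le1$. It is at least $j$ with probability at most $\mu^j/j!\le\mu/j!$. Over all agents and phases, these means add up to at most $2KE\le2dK^2$.

Choose $j=O(\log K)$ with $j!>2dK^2$. Then some outcome has fewer than $j$ words per agent in every phase. Fix that outcome and let each phase last $j$ rounds. ■

**Theorem 2.** *(**Limit of the gain**): Suppose that, on a given topology, some algorithm solves Example 1 to accuracy $1/(2K)$ in $T\ge1$ rounds. Then a separated summation can be performed in $O(F\log^4K)$ rounds for each of the following choices:*

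*(a) $F=\Delta T$;*

*(b) $F=T+(KT)^{1/2}$;*

*(c) $F=T+(KT)^{1/3}$, provided that Assumption 2 holds.*

*Consequently, a separated algorithm solves Example 1 exactly in $O(F\log^4K)$ rounds. Under Assumption 1, a separated algorithm also achieves the rate in Lemma 1 with $O(j_0F\log^4K)$ rounds per iteration.*

*Proof:* For (a), apply Lemma 6 with $Y_e=\mathcal C_e$. Take breadth-first trees of the subgraphs and apply Lemma 7.

For (b) and (c), call a constraint *large* if $N_e>M$, where $M$ is chosen below. There are at most $dK/M$ large constraints. Give each of them a breadth-first tree of the whole graph, rooted at a member and truncated at depth $T$. These trees load any agent by at most $dK/M$. In Lemma 6, take $Y_e$ to be a singleton for each large constraint.

For (b), let $M=(K/T)^{1/2}$ and $Y_e=\mathcal C_e$ for the other constraints. The expected load is $O(K/M+(1+M)T\log^3K)$, and the depth is $O(T\log^2K)$. Lemma 7 gives the result.

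For (c), let $\Lambda=(KT)^{1/3}$ and $M=K/\Lambda$. For a constraint that is not large, let $Y_e$ be a maximal set of members that are pairwise more than $\Lambda$ hops apart within the sub-network. If $|Y_e|\ge2$, the balls of radius $\lfloor\Lambda/2\rfloor$ around these members are disjoint. By connectivity, each ball contains at least $\Lambda/2$ members. Hence

$$
|Y_e|\le1+2M/\Lambda=1+2\Lambda/T .
$$

Add the sub-network $\mathcal C_e$ to the subgraph $G_e$ from Lemma 6, and take a breadth-first tree from a center of $G_e$. By maximality of $Y_e$, its depth is at most $\Lambda+O(T\log^2K)$. Adding the sub-networks increases each load by at most $d$. The expected load, including the large constraints, is $O((T+\Lambda)\log^3K)$. Lemma 7 gives (c).

The final statements follow from (2) and Lemma 1. ■

**Corollary 1.** *(**Exact exponents**): Fix $d\ge1$. For a topology with some $N_e\ge2$, let $T^\star$ and $T^{\rm sep}$ be the least numbers of rounds in which arbitrary and separated algorithms solve Example 1 to accuracy $1/(2K)$. Let $\mathcal G(K)$ be the maximum of $T^{\rm sep}/T^\star$ over such topologies with $K$ agents. Then*

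$$
\limsup_{K\to\infty}\frac{\log\mathcal G(K)}{\log K}=\begin{cases}1/3,&\text{under Assumption 2},\\1/2,&\text{without it}.\end{cases}
$$

*Proof:* Theorem 2 with $T=T^\star\ge1$ gives the upper bounds. Theorem 1 with $\theta=0$ gives the lower bounds. ■

## IV. Illustration

Take the connected version with $m=2$ and $T=1$. It has $K=\Theta(n^4)$ agents and $n^2$ constraints, which occupy disjoint paths. These constraints define independent optimization problems. Solving them separately takes $\Omega(K^{1/4})$ rounds for Example 1, whatever shortcuts are used. Solving them jointly takes four rounds. For general costs with $\kappa\le K/18$, we have $j_0=2$, so each iteration of (3) takes eight rounds. Increasing $m$ moves the exponent from $1/4$ toward $1/3$.

The disconnected version with $T=1$ shows what it can cost to enforce Assumption 2 by enlarging the sub-networks. A connected enlargement of $\mathcal C_e$ must contain a different relay for each of its $n^{m-1}$ members. Some relay then belongs to at least $n^{2m-1}/K_0>K^{1/2-\eta}$ sub-networks, for $m>1/\eta$ and large $n$. Dual coupled diffusion would store and broadcast that many dual variables at this relay. In the coded algorithm, the same relay sends two words per summation.

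Both examples use relays of high degree. Theorem 2(a) shows that this is necessary for a polynomial gain: with bounded degrees, well-chosen separated trees are within $O(\log^4K)$ of the best algorithm for Example 1.

## V. Conclusion

This work quantified the cost of keeping constraints in separate sub-networks when agents broadcast short messages. The worst-case loss in rounds has exponent $1/3$ for connected sub-networks and $1/2$ in general, and coding attains these exponents. The results concern deterministic algorithms, a bounded number of scalar constraints per agent, and designs based on a known topology. They charge for broadcasts but not for receptions, and they do not optimize the dependence on $\kappa$.
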